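\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cs}{\hat{\mathcal{C}}}
\newcommand{\Qs}{\hat{\mathcal{Q}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{An elementary proof of the Hilbert cube theorem for chains of convex $Z$-sets,
with applications to copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Durante, Fern\'andez S\'anchez and Trutschnig showed that a finite chain of
infinite-dimensional compact convex subsets of a normed space, each a $Z$-set of the next, is
topologically a chain of faces of the Hilbert cube. Their proof relies on Keller's theorem and on
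$Z$-set unknotting. We give a short proof which assumes neither. It uses radial maps of convex
bodies, a shear of the square, an inversion and one convergence criterion, and it also covers
non-convex chains whose members are homeomorphic to the Hilbert cube. We then recover the
applications to copulas and quasi-copulas from three explicit perturbations.

\medskip
\noindent MSC 2020: 57N20, 52A07, 62H05.
\end{abstract}

\begin{keyword}
Hilbert cube \sep $Z$-set \sep Convex set \sep Copula \sep Quasi-copula
\end{keyword}
\maketitle

\section{Introduction}

Many families of copulas are compact in the uniform metric, so one may ask both what their
topological type is and how they lie in one another. Liu and Yang (2023; see the account in
\cite{DFT}) identified the space of all copulas with the Hilbert cube $\HH$. Durante, Fern\'andez
S\'anchez and Trutschnig \cite{DFT} answered both questions for a long list of families by means of
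one result, \cite[Theorem 2.11]{DFT}, which has since been used in \cite{TU} as well. It says that if
$A_1\subset\dots\subset A_n$ are infinite-dimensional compact convex subsets of a normed space, each
a $Z$-set of the next, then some homeomorphism $[0,1]^{n-1}\times\HH\to A_n$ carries the faces
$\{0\}^{n-i}\times[0,1]^{i-1}\times\HH$ onto the sets $A_i$.

The proof in \cite{DFT} is a brief induction, and the difficulty lies in the two theorems it quotes:
Keller's theorem \cite{Keller,Klee} and Anderson's $Z$-set unknotting theorem \cite{Anderson}. In the
textbook treatment \cite{vM}, the first goes through elliptically convex subsets of Hilbert space.
For the second one proves an extension theorem for compact subsets of $(-1,1)^{\mathbb N}$ and then
moves a general $Z$-set there by infinitely many pushes. Toru\'nczyk's characterization of $\HH$
offers no shortcut, since even its short proof \cite{DLM} takes unknotting as an input.

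Here we prove the theorem from first principles. Two observations make this short.
\begin{itemize}
\item After an arbitrarily small radial deformation, a convex body in $\mathbb R^{n+1}$ is the product
of its projection to $\mathbb R^n$ and an interval. Iterating gives Keller's theorem.
\item Two shears move a finite-dimensional face of $\HH$ close to any prescribed position, and one
inversion moves any compact set missing this face close to it. So a $Z$-set can be moved close to
any prescribed position by changing only finitely many coordinates. Doing this alternately with two
$Z$-sets gives unknotting.
\end{itemize}

The theorems proved below are known; the contribution is the route to them, and several of its
ingredients are old. Lemma \ref{lem:limit} is a form of the inductive convergence criterion (see
\cite{Fort,vM}), and its use in Lemma \ref{lem:convex} follows the idea of Brown's approximation
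theorem for inverse limits \cite{Brown}. Storing a point in spare coordinates before moving it is
Klee's trick \cite{Klee}, twisting squares of coordinates is familiar from proofs that $\HH$ is
homogeneous, and the inversion is the basic example behind the invertible spaces of Doyle and
Hocking \cite{DH}. The alternation is the usual back-and-forth method. The final induction is that
of \cite{DFT}, where it is attributed to Liu and Yang.

Section 2 fixes notation. Section 3 contains the proof of the theorem. Section 4, on which that proof
does not depend, treats the families studied in \cite{DFT}.

\section{Notation and preliminaries}

All maps are continuous. Put $J=[-1,1]$ and give $\HH=J^{\mathbb N}$ the metric
$\rho(x,y)=\max_i2^{-i}|x_i-y_i|$, which induces the product topology. Points with the same first $n$
coordinates have distance at most $2^{-n}$. We also write $\rho(f,g)$ for the uniform distance of two
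maps into $\HH$. For $X\subseteq\HH$ and $f:X\to\HH$ let
\[
\|f\|=\sup_{x\in X}\rho(f(x),x).
\]
The group of homeomorphisms of $\HH$ is denoted by $\G$. Clearly $\|fg\|\le\|f\|+\|g\|$, and
$\|g^{-1}\|=\|g\|$ for $g\in\G$. Finally, set
\[
p_n(x)=(x_1,\dots,x_n,1,1,\dots),\qquad E_n=p_n(\HH).
\]

A closed subset $A$ of a compact metric space $\Omega$ is a \emph{$Z$-set} if the identity of $\Omega$
is a uniform limit of maps $\Omega\to\Omega\setminus A$. The space $\Omega$ has the
\emph{disjoint-cells (DC) property} if, for every $k$, any two maps $[0,1]^k\to\Omega$ can be uniformly
approximated by maps with disjoint images. It has the \emph{fixed point (FP) property} if every map
$\Omega\to\Omega$ has a fixed point. All three notions are preserved by homeomorphisms of compact metric
spaces.

We use the theorems of Hahn--Banach and Tietze and, for the FP property only, that of Brouwer. About the
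small inductive dimension we only need that $\ind X\le k$ for $X\subseteq\mathbb R^k$. We also use that a
finite convex function on a convex subset of $\mathbb R^k$ is continuous at interior points. In particular,
two convex bodies with $0$ in their interiors have continuous gauges, so rescaling each ray gives a
\emph{radial homeomorphism} between them.

\begin{lem}\label{lem:limit}
Let $X\subseteq\HH$ be compact and let $g_1,g_2,\ldots:X\to\HH$ be maps such that
$g_k(X)\subseteq g_{k+1}(X)$ and the fibres of $g_k$ have diameter at most $2^{-k}$. There are
\emph{tolerances} $\eta_k\in(0,2^{-k})$, with $\eta_k$ depending only on $g_1,\dots,g_k$, having the
following property. If $\rho(g_{k+1},g_k)\le\eta_k$ for all $k$, then $(g_k)$ converges uniformly to a
homeomorphism of $X$ onto the closure of $\bigcup_kg_k(X)$.
\end{lem}

\begin{proof}
By compactness there is a largest $c_k\in(0,1]$ such that $\rho(x,y)\ge2^{1-k}$ implies
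$\rho(g_k(x),g_k(y))\ge c_k$. Put $\eta_k=2^{-k-2}\min\{c_1,\dots,c_k\}$. Then the uniform limit $g$
exists and $\rho(g,g_k)\le c_k/4$. Hence $g(x)\ne g(y)$ whenever $\rho(x,y)\ge2^{1-k}$ for some $k$, so $g$
is an embedding. Its image is the Hausdorff limit of the increasing sets $g_k(X)$.
\end{proof}

\section{Chains of $Z$-sets}

\subsection{Compact convex sets}

\begin{lem}\label{lem:convex}
A compact convex subset $K$ of a normed space whose linear span is infinite-dimensional is
homeomorphic to $\HH$.
\end{lem}

\begin{proof}
By Hahn--Banach and separability, some sequence of continuous linear functionals $\ell_i$ with
$|\ell_i|\le1$ on $K$ separates the points of $K$. Delete each $\ell_i$ which on $K$ is a linear
combination of $1,\ell_1,\dots,\ell_{i-1}$. The remaining ones still separate points, so there are
infinitely many of them. Using them as coordinates, we may assume that $K\subseteq\HH$ and that the
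projection $K_n$ of $K$ to $\mathbb R^n$ lies in no hyperplane. Thus $K_n$ is a convex body.

Let $\pi:K_{n+1}\to K_n$ be the projection. We claim that there are homeomorphisms
\[
(u,w):K_{n+1}\to K_n\times[0,1]\quad\text{with $u$ arbitrarily close to $\pi$.}
\]
To see this, translate so that $0$ is interior to $K_{n+1}$. For $0<r<1$ put $L=\pi^{-1}(rK_n)$. Since
$rK_{n+1}\subseteq L\subseteq K_{n+1}$, the radial homeomorphism $K_{n+1}\to L$ multiplies each point by
a factor in $[r,1]$. Write $\pi^{-1}(x)=\{x\}\times[a(x),b(x)]$. The function $a$ is convex, $b$ is concave,
and $a(0)<b(0)$. Hence on $rK_n$, which lies in the interior of $K_n$, both are continuous and $a<b$.
Therefore
\[
(x,t)\mapsto\Big(\frac xr,\ \frac{t-a(x)}{b(x)-a(x)}\Big)
\]
is a homeomorphism $L\to K_n\times[0,1]$. Composing the two and letting $r\to1$ proves the claim.

We now construct homeomorphisms $h_n:K_n\to\prod_{i=0}^{n-1}[0,\eta_i]$, where $\eta_0=1$ and
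$\eta_1,\eta_2,\dots$ are the tolerances of the maps
\[
g_n:K\to\HH,\qquad g_n(x)=(h_n(x_1,\dots,x_n),0,0,\dots).
\]
These maps have increasing images and fibres of diameter at most $2^{-n}$. Choose $h_1$ arbitrarily
and put $h_{n+1}=(h_n\circ u,\ \eta_nw)$, with $u$ so close to $\pi$ that $\rho(g_{n+1},g_n)\le\eta_n$.
By Lemma \ref{lem:limit}, $K$ is homeomorphic to $\prod_{i\ge0}[0,\eta_i]$, hence to $\HH$.
\end{proof}

\subsection{Moving faces and $Z$-sets}

Let $|\cdot|$ be the maximum norm on $\mathbb R^2$. For $v\in\mathbb R$ consider the shear
$T_v(a,b)=(a+vb,b)$ and its normalization
\[
S_v(z)=\frac{|z|}{|T_vz|}\,T_vz,\qquad S_v(0)=0 .
\]
It preserves the norm, is continuous in $(v,z)$ and has inverse $S_{-v}$. So it is a homeomorphism of
the square $J^2$. Moreover,
\begin{equation}\label{eq:shear}
S_v(a,1)=(a+v,1)\ \text{ if }a,a+v\in J,\qquad\quad |S_v(z)-z|\le2|v|\ \text{ if }z\in J^2,
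\end{equation}
the inequality because $|S_v(z)-T_vz|=\big||z|-|T_vz|\big|\le|T_vz-z|\le|v|$.

\begin{lem}\label{lem:face}
For every map $f:E_n\to\HH$ and every $\varepsilon>0$ there is $h\in\G$ with
$\rho(h|_{E_n},f)\le\varepsilon$ and $\|h\|\le2\|f\|+\varepsilon$.
\end{lem}

\begin{proof}
Take $m\ge n$ with $2^{-m}\le\varepsilon$. For $x\in J^m$ put $\bar x=(x_1,\dots,x_n,1,1,\dots)$ and let
$v(x)\in\mathbb R^m$ consist of the first $m$ coordinates of $f(\bar x)-\bar x$. Split the first $4m$
coordinates of $\HH$ into consecutive blocks $x,s,y,t\in J^m$. Let $h$ be the result of the following two
steps, each carried out for all $i\le m$:
\[
\text{first }\ (y_i,t_i)\mapsto S_{x_i-1}(y_i,t_i),\qquad
\text{then }\ (x_i,s_i)\mapsto S_{v_i(y)}(x_i,s_i).
\]
Each step reads its parameters from a block which it does not change, so it is a homeomorphism.
By \eqref{eq:shear} the coordinate $x_i$ moves by at most $2\cdot2^i\|f\|$, so
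$\|h\|\le\max\{2\|f\|,2^{-m}\}$. On a point $\bar x$ of $E_n$ the two steps act as
\[
(x,\one,\one,\one)\mapsto(x,\one,x,\one)\mapsto(x+v(x),\one,x,\one),\qquad \one=(1,\dots,1).
\]
Thus $h(\bar x)$ and $f(\bar x)$ have the same first $m$ coordinates.
\end{proof}

An inversion transfers this statement from $E_n$ to every $Z$-set.

\begin{lem}\label{lem:move}
Let $A$ be a $Z$-set of $\HH$. For every map $f:A\to\HH$ and every $\varepsilon>0$ there is $h\in\G$ with
$\rho(h|_A,f)\le\varepsilon$ and $\|h\|\le2\|f\|+\varepsilon$.
\end{lem}

\begin{proof}
Extend $f$ to $F:\HH\to\HH$ by Tietze's theorem. Truncating the $i$th coordinate of $F(x)$ at
$x_i\pm2^i\|f\|$, we may assume $\|F\|=\|f\|$. Choose $0<\gamma\le\varepsilon/5$ such that
$\rho(x,y)\le4\gamma$ implies $\rho(F(x),F(y))\le\varepsilon/2$, and choose $n$ with $2^{-n}\le\gamma$.

As $A$ is a $Z$-set, there is $\varphi:E_n\to\HH\setminus A$ with $\|\varphi\|\le\gamma$. Its image has
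positive distance from $A$. So Lemma \ref{lem:face}, applied to $\varphi$ and to $F|_{E_n}$, gives
$g_1,g_2\in\G$ with
\[
g_1(E_n)\cap A=\emptyset,\quad\|g_1\|\le3\gamma,\qquad
\rho(g_2|_{E_n},F|_{E_n})\le\gamma,\quad\|g_2\|\le2\|f\|+\gamma .
\]

The compact set $B=g_1^{-1}(A)$ misses $E_n$. Hence, for all large $m$, its projection $B'$ to the
coordinates $n+1,\dots,n+m$ misses the corner $\one$ of $J^m$. The cube $J^m$ is homeomorphic to a ball,
so we may identify it with the compactified half-space $\{u\in\mathbb R^m:u_1\ge0\}\cup\{\infty\}$ in such
a way that the boundary point $\one$ becomes $0$. For $r>0$ the inversion $u\mapsto ru/\|u\|_2^2$, which
exchanges $0$ and $\infty$, is a homeomorphism of this space. As $r\to0$, it tends to $0$ uniformly on $B'$.

Let $\sigma\in\G$ act by this inversion on the coordinates $n+1,\dots,n+m$ and fix all others. Then
$\|\sigma\|\le\gamma$. Taking first $m$ large and then $r$ small makes $\sigma|_B$ as close to $p_n|_B$ as
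we wish, so we can arrange that $\rho(g_2\sigma|_B,\,g_2p_n|_B)\le\gamma$.

Put $h=g_2\sigma g_1^{-1}$. Then $\|h\|\le2\|f\|+5\gamma$. For $a\in A$ the point $e=p_ng_1^{-1}(a)$ lies
in $E_n$ and within $4\gamma$ of $a$. Therefore
\[
\rho(h(a),f(a))\le\rho(h(a),g_2(e))+\rho(g_2(e),F(e))+\rho(F(e),F(a))
\le2\gamma+\tfrac\varepsilon2\le\varepsilon.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:extend}
Every homeomorphism $f:A\to B$ between $Z$-sets of $\HH$ extends to an element of $\G$.
\end{lem}

\begin{proof}
We construct sequences $(g_k)$ and $(h_k)$ in $\G$, with tolerances $\eta_k$ and $\eta_k'$ in the sense of
Lemma \ref{lem:limit}, such that
\begin{equation}\label{eq:match}
\rho(g_k|_A,\,h_kf)\le\eta_k/3 .
\end{equation}
Let $g_1$ be the identity, and obtain $h_1$ by applying Lemma \ref{lem:move} to $f^{-1}$. Given $g_k$ and
$h_k$, apply that lemma to $h_kfg_k^{-1}$ on the $Z$-set $g_k(A)$, with
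$\varepsilon=\min\{\eta_k,\eta_k'\}/3$. Composing the result with $g_k$ gives $g_{k+1}$ with
\[
\rho(g_{k+1},g_k)\le\eta_k,\qquad\rho(g_{k+1}|_A,\,h_kf)\le\eta_k'/3 .
\]
Now $\eta_{k+1}$ is determined. Apply the lemma to $g_{k+1}f^{-1}h_k^{-1}$ on $h_k(B)$, with
$\varepsilon=\min\{\eta_k',\eta_{k+1}\}/3$. In the same way this gives $h_{k+1}$ satisfying
$\rho(h_{k+1},h_k)\le\eta_k'$ and \eqref{eq:match} for $k+1$.

By Lemma \ref{lem:limit} the two sequences converge to some $g,h\in\G$, and $g|_A=hf$ by
\eqref{eq:match}. So $h^{-1}g$ extends $f$.
\end{proof}

\subsection{The main theorem}

Case (a) below is \cite[Theorem 2.11]{DFT}, and case (b) is \cite[Remark 2.12]{DFT}.

\begin{thm}\label{thm:main}
Let $A_1\subset\dots\subset A_n$ be compact subsets of a metric space, with $A_{i-1}$ a $Z$-set of $A_i$
for $2\le i\le n$. Assume that
\begin{itemize}
\item[(a)] the $A_i$ are convex subsets of a normed space and $\ind A_1=\infty$, or
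\item[(b)] every $A_i$ is homeomorphic to $\HH$.
\end{itemize}
Then there is a homeomorphism $h:[0,1]^{n-1}\times\HH\to A_n$ with
\[
h\big(\{0\}^{n-i}\times[0,1]^{i-1}\times\HH\big)=A_i\qquad(1\le i\le n).
\]
Each $A_i$ has the DC and the FP property, and $A_j$ is a retract of $A_i$ for $j<i$.
\end{thm}

\begin{proof}
Under (a) no $A_i$ lies in a finite-dimensional subspace, so (b) holds by Lemma \ref{lem:convex}. This
gives $h$ for $n=1$. For $n\ge2$ put $Y=[0,1]^{n-2}\times\HH$ and let $h':Y\to A_{n-1}$ be given by
induction. Then $(0,y)\mapsto h'(y)$ is a homeomorphism from the $Z$-set $\{0\}\times Y$ of $[0,1]\times Y$
onto the $Z$-set $A_{n-1}$ of $A_n$. Both ambient spaces are homeomorphic to $\HH$, so
Lemma \ref{lem:extend} extends it to the required $h$.

The remaining assertions can be checked in the model. Setting leading coordinates equal to $0$ gives the
retractions. The two maps of $\HH$ which replace the $k$th coordinate by $1$ and by $-1$ have disjoint images
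and tend to the identity as $k\to\infty$; this gives the DC property. For $f:\HH\to\HH$, Brouwer's theorem
provides a fixed point of $p_kf$ in $E_k$ for each $k$, and any cluster point of this sequence is fixed by $f$.
\end{proof}

\section{Families of copulas and quasi-copulas}

\subsection{The families and their topological type}

We keep the notation of \cite{DFT} and refer to \cite{DS} for background. For $d\ge2$, $\C_d$ and $\Q_d$ are
the sets of $d$-dimensional copulas and quasi-copulas with the uniform metric. Recall that a quasi-copula is
a function which satisfies the boundary conditions of a copula and is non-decreasing and $1$-Lipschitz in
each variable. A hat selects the exchangeable members of a family, and $M$ and $\Pi$ are the minimum and
the product.

Let $\D$ be the set of diagonals $t\mapsto C(t,t)$ of bivariate copulas. Its subset $\D_{con}$ consists of the
convex ones, and $\D^{LSL}$ of those $\delta$ with $\delta(t)/t$ non-decreasing and $\delta(t)/t^2$
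non-increasing. Five families of exchangeable copulas are parametrized by their diagonal $\delta$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lll}
\text{family}&\text{value for }0<x\le y&\text{range of }\delta\\\hline
\C_2^{LSL}&x\,\delta(y)/y&\D^{LSL}\\
\C_2^{c\delta}&\min\{x,\delta(\frac{x+y}2)\}&\D_{con}\\
\C_2^{bic}&(1+x-y)\,\delta(\frac x{1+x-y})&\D_{con}\\
\C_2^{diag}&\min\{x,\frac12(\delta(x)+\delta(y))\}&\D\\
\C_2^{Ber}&x-\min_{x\le t\le y}(t-\delta(t))&\D
\end{array}
\]
The extreme-value family $\C_2^{ev}$ consists of the copulas $(xy)^{P(\log x/\log xy)}$, where $P$ is a
Pickands function, that is, $P$ is convex and $\max\{t,1-t\}\le P(t)\le1$. The other families are convex:
\begin{itemize}
\item $\C_2^\delta$, $\Q_2^\delta$: the diagonal is a fixed $\delta\in\D$ other than the identity.
\item $\C_2^{wsc}$: $C(x,y)\le C(\frac{x+y}2,\frac{x+y}2)$ for all $x,y$.
\item $\C_2^{sc}$: $C$ is exchangeable and does not decrease when $(x,y)$ moves towards the diagonal with
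$x+y$ fixed.
\item $\C_d^{\Pi_{d-1}}$: all $(d-1)$-dimensional marginals are product copulas.
\item $\C_d^{\alpha m}$, for fixed $\alpha\in(0,1)$: $C(x_1,\dots,\alpha x_i,\dots,x_d)$ does not depend on $i$.
\item $\C_d^{sh}$: for $X\sim C$, the vector $(X_i-X_1\bmod1)_{i\ge2}$ is independent of $X_1$. Equivalently, the
law of $X$ on the torus is invariant under all translations by $(s,\dots,s)$.
\end{itemize}

\begin{lem}\label{lem:families}
All these families are homeomorphic to $\HH$, and so are $\Cs_d$, $\Qs_d$, $\Cs_d^{\Pi_{d-1}}$ and
$\Cs_2^{wsc}$.
\end{lem}

\begin{proof}
The six parametrizations are continuous and injective, so we may replace those families by their parameter
sets. All sets to be considered are then convex, closed, bounded and uniformly Lipschitz, hence compact. By
Lemma \ref{lem:convex} we only need infinite-dimensional spans, and by inclusion the following cases suffice.

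The set $\D_{con}\cap\D^{LSL}$ contains $t^\theta$ for $1\le\theta\le2$, and $1-(t-t^k)/k$ is a Pickands function
for every $k\in\mathbb N$. The set $\Cs_d^{\Pi_{d-1}}$ contains $\Pi+\phi$ for every symmetric
$\phi\in C_c^\infty((0,1)^d)$ with $|\partial_1\cdots\partial_d\phi|\le1$. The densities $1+\cos2\pi k(x_1-x_2)$
define members of $\C_d^{sh}$. The function $u_k(t)=t\sin(2\pi k\log t/\log\alpha)$ is Lipschitz, vanishes at
$0$ and $1$, and satisfies $u_k(\alpha t)=\alpha u_k(t)$. So $\Pi+c\,u_k(x_1)u_k(x_2)x_3\cdots x_d$ lies in
$\C_d^{\alpha m}$ for small $c>0$.

Next, passing from $(x,y)$ to $(x+s,y-s)$, where $0\le s\le\frac{y-x}2$, raises $M$ by $s$ and lowers any
$D\in\C_2$ by at most $s$, and likewise on the other side of the diagonal. Hence, as noted in \cite{DFT},
$\frac12(M+D)$ lies in $\C_2^{wsc}$, and it lies in $\C_2^{sc}$ if $D\in\Cs_2$.

Finally, take $C\in\C_2^\delta$ and $t$ with $\delta(t)<t$. On the rectangle $[0,t]\times(t,1]$, the measure of
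$C$ is $t-\delta(t)$ times a probability measure with continuous marginal distribution functions $F_1,F_2$.
Replace this probability measure by the one with distribution function $D(F_1(x),F_2(y))$, where $D\in\C_2$.
This standard patchwork preserves the marginals. It also preserves the diagonal, since $[0,s]^2$ meets the
rectangle in the empty set or in $[0,t]\times(t,s]$. We obtain an injective affine map $\C_2\to\C_2^\delta$.
\end{proof}

\subsection{Their relative position}

\begin{thm}\label{thm:families}
Let $d\ge2$, $\alpha\in(0,1)$, and let $\delta\in\D$ differ from the identity. The conclusions of
Theorem \ref{thm:main} hold for each of the following chains:
\begin{itemize}
\item $\D_{con}\subset\D$, \ and \ $\C_2^{sc}\subset\Cs_2^{wsc}\subset\C_2^{wsc}\subset\C_2$;
\item $A\subset\C_2$ for $A=\C_2^\delta,\ \C_2^{bic},\ \C_2^{ev}$;
\item $A\subset\Cs_2$ for $A=\C_2^{LSL},\ \C_2^{c\delta},\ \C_2^{diag},\ \C_2^{Ber}$;
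\item $A\subset\C_d$ for $A=\Cs_d,\ \C_d^{sh},\ \C_d^{\alpha m}$;
\item $\C_2^\delta\subset\Q_2^\delta$, \ $\C_d\subset\Q_d$, \ and \ $\Cs_d\subset\Qs_d\subset\Q_d$;
\item if $d\ge3$: \ $\Cs_d^{\Pi_{d-1}}\subset\C_d^{\Pi_{d-1}}\subset\C_d$ \ and \
$\Cs_d^{\Pi_{d-1}}\subset\Cs_d\subset\Qs_d\subset\Q_d$.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma \ref{lem:families} it remains to find, for each consecutive pair $A\subset\Omega$, maps
$\Omega\to\Omega\setminus A$ tending to the identity. Three constructions suffice.

\medskip\noindent
\emph{(i) Ordinal sums.} As in \cite{DFT}, fix a copula $R$ and $a\in(0,1)$, and send $C$ to the ordinal sum
\[
O(x)=a\,C\big(\min\{\tfrac xa,1\}\big)+(1-a)\,R\big(\tfrac{(x-a)^+}{1-a}\big),
\]
where the operations are coordinatewise. This preserves $\C_d$ and $\Q_d$, it preserves exchangeability if $R$
is exchangeable, and $|O-C|\le(d+1)(1-a)$. For $d=2$ it induces a map $\D\to\D$ with the same bound.

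First take $R=\Pi$. For $d=2$ the diagonal $\delta_O$ of $O$ satisfies $\delta_O(a)=a$ and $\delta_O(t)<t$ on
$(a,1)$. So $\delta_O(t)/t$ fails to be non-decreasing, and in particular $\delta_O$ is not convex. This
excludes $\D_{con}$, $\C_2^{LSL}$, $\C_2^{c\delta}$, $\C_2^{bic}$, and also $\C_2^{ev}$, whose diagonals are the
convex functions $t^{2P(1/2)}$. Since $\delta_O$ determines $a$, the family $\C_2^\delta$ is avoided for all but
at most one $a$. The families $\C_2^{Ber}$ and $\C_2^{diag}$ are excluded by looking at $[a,1]^2$: after
rescaling, their formulas give the outer terms of
\[
\max\{x^2,\,x-y+y^2\}<xy<\min\{x,\tfrac12(x^2+y^2)\}\qquad(0<x<y<1).
\]
For $d\ge3$, the value $O(a,a,1,\dots,1)=a\ne a^2$ excludes $\C_d^{\Pi_{d-1}}$ and $\Cs_d^{\Pi_{d-1}}$. For
$a>\alpha$, the value $O(\alpha,a,1,\dots,1)=\alpha\ne\alpha a$ excludes $\C_d^{\alpha m}$. For small $s>0$, the
marginal of the first two coordinates gives no mass to $[a-s,a]\times[a,a+s]$ but positive mass to its
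translate by $(s,s)$. This excludes $\C_d^{sh}$.

For general $R$, the restriction of $O$ to $[a,1]^d$ is a rescaled copy of $R$. So $O$ inherits from $R$ any failure
of exchangeability or of the conditions defining $\C_2^{sc}$ and $\C_2^{wsc}$. A non-exchangeable $R$ thus
settles $\Cs_d\subset\C_d$ and $\Qs_d\subset\Q_d$.

Moreover, $O\in\C_2^{wsc}$ if $C,R\in\C_2^{wsc}$. This is clear on the two diagonal blocks. If $x\le a\le y$ and
$t=\frac{x+y}2$, then $O(x,y)=O(y,x)=x\le\min\{a,2t-a\}\le\delta_O(t)$. Hence for each pair in the chain starting
with $\C_2^{sc}$ we only need one $R\in\Omega\setminus A$, and we take the examples of \cite{DFT}. The shuffle of
$M$ exchanging the halves of $[0,1]$ has $R(\frac14,\frac34)>0=R(\frac12,\frac12)$, so it is not in $\C_2^{wsc}$.
For non-exchangeable $D$ we have $\frac12(M+D)\in\C_2^{wsc}\setminus\Cs_2^{wsc}$. The shuffle exchanging the outer
thirds is exchangeable, with
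\[
R(x,y)=\big(\min\{x,y-\tfrac23\}\big)^++(x-\tfrac13)^+\qquad(x\le y).
\]
It is not in $\C_2^{sc}$, as $R(\frac16,\frac56)>0=R(\frac13,\frac23)$. But $R(x,y)\le R(t,t)$ for
$t=\frac{x+y}2$. Indeed, for $x\le\frac13$, bounding the minimum by the mean gives $R(x,y)\le(t-\frac13)^+$. For
$x>\frac13$, moving to $(t,t)$ raises the second term by $t-x$ and lowers the first by at most $y-t$.

\medskip\noindent
\emph{(ii) Copulas among quasi-copulas.} Let $(A,\Omega)$ be $(\C_2^\delta,\Q_2^\delta)$, $(\C_d,\Q_d)$ or
$(\Cs_d,\Qs_d)$. Since $A$ has more than one element, there are $P_0,P_1\in A$ and $z\in(0,1)^d$ with
$P_0(z)<P_1(z)$. In the exchangeable case take $\Pi$, $M$ and $z=(\frac12,\dots,\frac12)$. For $Q\in\Omega$ and
$t\in(0,1)$ put $Q_i=(1-t)Q+tP_i$ and
\[
G(x)=\tfrac12\big(Q_0(z)+Q_1(z)\big)+\max_j(x_j-z_j),\qquad f(Q)=\max\{Q_0,\min\{Q_1,G\}\}.
\]
The function $f(Q)$ is non-decreasing and $1$-Lipschitz in each variable, lies pointwise between $Q_0$ and
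$Q_1$, and is symmetric in the exchangeable case. So $f$ is a map $\Omega\to\Omega$ within $t$ of the identity.
Near $z$ we have $f(Q)=G$. The mixed difference of $G$ at $z$ in the first two variables, with step $s>0$, is
$s-s-s+0<0$. Hence $f(Q)$ is not a copula.

\medskip\noindent
\emph{(iii) The pair $\Cs_d^{\Pi_{d-1}}\subset\C_d^{\Pi_{d-1}}$.} The Bernstein operator $B_k$ sends copulas to
polynomial copulas, commutes with taking marginals and fixes $\Pi$. So it preserves $\C_d^{\Pi_{d-1}}$, and by the
Lipschitz property $B_kC\to C$ uniformly in $C$. Take a smooth $\phi\neq0$ with compact support in
$\{x\in(0,1)^d:x_1<x_2\}$ and with $|\partial_1\cdots\partial_d\phi|\le1$. For $t\in(0,1)$ put
\[
f(C)=(1-t)B_kC+t(\Pi+\phi)\in\C_d^{\Pi_{d-1}}.
\]
If $f(C)$ were exchangeable, then $\phi(x_1,x_2,\dots)-\phi(x_2,x_1,\dots)$ would be a non-zero polynomial
vanishing on an open set, which is impossible. Now let $k\to\infty$ and $t\to0$.
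\end{proof}

\section{Conclusions}

Theorem \ref{thm:main} follows from three finite-dimensional constructions and one convergence criterion.
Convexity enters only through the radial deformation in Lemma \ref{lem:convex}. The $Z$-set hypothesis enters
only to move the face $E_n$ off the given set in Lemma \ref{lem:move}. The applications to the families of
\cite{DFT} need neither Markov kernels nor transformation matrices.

\begin{thebibliography}{99}

\bibitem{Anderson} R.D. Anderson, On topological infinite deficiency, Michigan Math. J. 14 (1967) 365--383.

\bibitem{Brown} M. Brown, Some applications of an approximation theorem for inverse limits, Proc. Amer. Math.
Soc. 11 (1960) 478--483.

\bibitem{DLM} J.J. Dijkstra, M. Levin, J. van Mill, A short proof of Toru\'nczyk's characterization theorems,
Proc. Amer. Math. Soc. 145 (2017) 901--914.

\bibitem{DH} P.H. Doyle, J.G. Hocking, Invertible spaces, Amer. Math. Monthly 68 (1961) 959--965.

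\bibitem{DFT} F. Durante, J. Fern\'andez S\'anchez, W. Trutschnig, On families of copulas and quasi-copulas
homeomorphic to the Hilbert cube and related results, arXiv:2610.35912 (2026).

\bibitem{DS} F. Durante, C. Sempi, Principles of Copula Theory, CRC Press, Boca Raton, 2016.

\bibitem{Fort} M.K. Fort Jr., Homogeneity of infinite products of manifolds with boundary, Pacific J. Math. 12
(1962) 879--884.

\bibitem{Keller} O.-H. Keller, Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum, Math. Ann.
105 (1931) 748--758.

\bibitem{Klee} V.L. Klee Jr., Some topological properties of convex sets, Trans. Amer. Math. Soc. 78 (1955) 30--45.

\bibitem{vM} J. van Mill, Infinite-Dimensional Topology: Prerequisites and Introduction, North-Holland,
Amsterdam, 1989.

\bibitem{TU} W. Trutschnig, M. \'Ubeda-Flores, The closed convex hull of all associative copulas is a $Z$-set in
the family of all bivariate Schur concave copulas, and related results, arXiv:2610.33646 (2026).

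\end{thebibliography}

\end{document}
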